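# Worst-case optimal MINRES iteration bounds for the KKT systems of split Bregman methods in PDE-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Each step of the split Bregman algorithm for PDE-constrained optimization with total variation regularization requires the solution of a KKT system with a small parameter $\alpha$. For Riesz map preconditioning and exponentially decaying spectra, Elvetun and Nielsen bounded the number of MINRES iterations by $O([\ln\alpha^{-1}]^2)$ and observed growth of order $\ln\alpha^{-1}$. We determine the exact order of the worst-case count, with mesh-independent constants. The worst case is taken over all problems with given operator bounds, coercivity constant and majorant for the singular values of the forward operator. For a fixed tolerance $\epsilon$, the order is $[\ln\alpha^{-1}]^2$ for exponential decay, and $\alpha^{-1/(r+2)}\ln\alpha^{-1}$ if the squared singular values decay like $j^{-r}$. Under a compactness condition satisfied by both model problems of Elvetun and Nielsen, the bounds improve to $[\ln\alpha^{-1}]^2/\ln\ln\alpha^{-1}$ and $\alpha^{-1/(r+2)}$. The right-hand sides generated by the exact Bregman iteration are easier than the worst case. For exponential decay, warm-started MINRES brings their residual below $\epsilon$ times the norm of the data in $O(\ln\epsilon^{-1}\min\{\ln\epsilon^{-1},\ln(e/\alpha)\})$ iterations.

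## 1 Introduction

The notation below is in force throughout.

- $V$, $U$ and $Z$ are finite-dimensional real Hilbert spaces of controls, states and observations.
- $A:U\to U$, $B:V\to U$ and $T:U\to Z$ are linear. Inverse Riesz maps have been absorbed into $A$ and $B$.
- $K=-TA^{-1}B$ is the forward operator, and $Q:V\to V$ is the regularization operator.
- $\alpha\in(0,1]$ is the regularization parameter, $\epsilon\in(0,10^{-2}]$ is a tolerance, and $L=\ln\epsilon^{-1}$.
- $\sigma_j(\cdot)$ are singular values in nonincreasing order, extended by zeros.
- $c,C>0$ depend only on the constants $\beta,\mu,\nu$ of Sect. 2, unless stated otherwise. The symbol $\asymp$ means equality up to constant factors.

Elvetun and Nielsen [4] applied the split Bregman method [7] to

$$\min_{(v,u)\in V\times U}\Big\{\frac\rho2\|Tu-d\|^2+\int_\Omega|\nabla v|\Big\}\quad\text{subject to}\quad Au+Bv=0. \tag{1}$$

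Every outer step calls for a solve with the self-adjoint operator

$$\mathcal A_\alpha=\begin{bmatrix}\alpha Q&0&B^*\\0&T^*T&A^*\\B&A&0\end{bmatrix},\qquad (Qv,v)=\|\nabla v\|_{L^2}^2. \tag{2}$$

Their main result [4, Theorem 2], which builds on work of Nielsen and Mardal [14], is the inclusion

$$\operatorname{sp}(\mathcal A_\alpha)\subset[-b,-a]\cup[c\alpha,2\alpha]\cup\{\tau_1,\dots,\tau_{N(\alpha)}\}\cup[a,b], \tag{3}$$

with $N(\alpha)=O(\ln\alpha^{-1})$. It gives the bound $O([\ln\alpha^{-1}]^2)$ for the number of MINRES iterations. The constants come from an exponential majorant for all eigenvalues of $\mathcal A_0$, and therefore depend on the mesh (Remark 2).

We improve this theorem in four ways. All four use uniform operator bounds and a coercivity condition that follows from the hypotheses of [4].

1. We locate each small eigenvalue: $\tau_j\asymp\alpha+\sigma_j(K)^2$, uniformly in the mesh (Theorem 1).
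2. We bound the iteration count by an explicit function $\Psi(\alpha,\epsilon)$, for every decay law of $\sigma_j(K)$ (Theorem 2 and Table 1). For exponential decay the bound is $o([\ln\alpha^{-1}]^2)$ when the singular values of $A-I$, $B$ and $T$ are $O(j^{-\nu})$ with $\nu>0$.
3. We prove matching worst-case lower bounds (Theorem 3). For $\nu=0$ they hold for MINRES for all $\alpha$ and $\epsilon$. For small $\alpha$, the orders in Table 1 are also lower bounds for every method that builds its iterates by applying the blocks of (2).
4. For the right-hand sides of the exact Bregman iteration, with the tolerance measured against $\|d\|$, we show that $\alpha$ may be replaced by $\max\{\alpha,\epsilon^2\}$ (Theorem 4). For exponential decay this gives the order $\ln\alpha^{-1}$ reported in [4], and then a bound that does not grow at all as $\alpha\to0$.

**Table 1** Exact order of the worst-case MINRES count for fixed $\epsilon$ as $\alpha\to0$. Here $\vartheta,q,r>0$. The lower bound in the second row needs $r\ge4\nu$.

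| Majorant $\omega_j$ of $\sigma_j(K)^2$ | $\nu=0$ (no compactness) | $\nu>0$ |
|---|---|---|
| $\exp(-\vartheta(j^{1/q}-1))$ | $[\ln\alpha^{-1}]^{q+1}$ | $[\ln\alpha^{-1}]^{q+1}/\ln\ln\alpha^{-1}$ |
| $j^{-r}$ | $\alpha^{-1/(r+2)}\ln\alpha^{-1}$ | $\alpha^{-1/(r+2)}$ |

The closest earlier work is [4] and [13,14], with an extension to box constraints in [6]. These papers treat exponential decay, a restriction discussed in [1]. The paper [14] also explains why logarithmic counts are often seen. Preconditioners that are robust in $\alpha$ exist for particular problems with Tikhonov regularization [5,11]. They use more than the Riesz maps, and are outside the scope of our lower bounds.

Several of our tools are borrowed. Residual polynomials with one factor for outliers and one for a cluster go back to Axelsson and Lindskog [2] and underlie the bounds in [13,14]. The gain from compactness is an instance of superlinear convergence [9,19]. Lower bounds through tridiagonal instances are classical [12], and slowing the propagation along such a chain is a known device in constrained and distributed optimization [15,16,20]. Sharp bounds for a single linear system with large outliers or power-law spectra appear in [3,18]. Here the outliers are small, and the cost of an outlier of size $t$ depends on $\ln t^{-1}$. We know of no earlier lower bounds for the class (2) with prescribed singular value decay.

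The remaining sections are arranged as follows.

- Sect. 2 recalls the algorithm and lists the assumptions.
- Sect. 3 describes the spectrum.
- Sects. 4 and 5 contain the upper and lower iteration bounds.
- Sect. 6 treats the right-hand sides of the Bregman iteration.
- Sect. 7 applies the results to the model problems of [4], and Sect. 8 concludes.

## 2 The split Bregman algorithm and the assumptions

In [4], $V$ is a space of continuous piecewise linear functions with the $H^1(\Omega)$ norm. The gradient maps $V$ into the piecewise constant vector fields, which carry the $L^2$ norm, and $Q=\nabla^*\nabla$. Let $\lambda>0$ be the Bregman parameter and $\alpha=\lambda/\rho$. Let $\operatorname{prox}$ be the proximal map of $\lambda^{-1}\int_\Omega|\cdot|$.

**Algorithm 1** (Algorithms 2 and 3 of [4]). Set $\mathbf p^0=\mathbf b^0=0$ and $\mathbf c^0=0$. For $k=0,1,\dots$:

1. Solve $\mathcal A_\alpha x^{k+1}=g^k$ for $x^{k+1}=(v^{k+1},u^{k+1},w^{k+1})$, where $g^k=(\alpha\nabla^*(\mathbf p^k-\mathbf b^k),\,T^*(d-\mathbf c^k),\,0)$.
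2. Set $\mathbf p^{k+1}=\operatorname{prox}(\nabla v^{k+1}+\mathbf b^k)$ and $\mathbf b^{k+1}=\mathbf b^k+\nabla v^{k+1}-\mathbf p^{k+1}$.
3. Set $\mathbf c^{k+1}=0$ (unconstrained version) or $\mathbf c^{k+1}=\mathbf c^k+Tu^{k+1}-d$ (constrained version).

We use the following assumptions.

- **H1:** $\|A\|,\|A^{-1}\|,\|B\|,\|T\|\le\beta$.
- **H2:** $Q$ is self-adjoint, $0\le Q\le I$, and $Q+K^*K\ge\mu I$ with $\mu\in(0,1]$.
- **H3:** $\sigma_j(K)^2\le\beta^6\omega_j$ for all $j$, where $1=\omega_1\ge\omega_2\ge\dots\ge0$.
- **H4:** $\sigma_j(A-I),\ \sigma_j(B),\ \sigma_j(T)\le2\beta j^{-\nu}$ for all $j$, where $\nu\ge0$.

By H1, the assumptions H3 and H4 always hold with $\omega_j\equiv1$ and $\nu=0$. The choice $Q=I$ is allowed, so Sects. 3–5 also cover the Tikhonov systems of [14].

*Remark 1* Let $Q=\nabla^*\nabla$ on a connected Lipschitz domain, and suppose that $\|K1\|\ge\kappa_0>0$. Under the hypotheses of [4, Theorem 2], this holds uniformly on all sufficiently fine meshes. Let $\bar v$ be the mean of $v$. Then $\|v-\bar v\|_{H^1}\le C_\Omega\|\nabla v\|$ and $\kappa_0|\bar v|\le\|Kv\|+\beta^3\|v-\bar v\|_{H^1}$. Hence H2 holds with $\mu$ depending only on $\Omega$, $\beta$ and $\kappa_0$.

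All statements about MINRES refer to exact arithmetic. Let $n_\epsilon(\mathcal A_\alpha)$ be the least $n$ such that, for every right-hand side, $n$ iterations reduce the residual norm by the factor $\epsilon$. By [8],

$$n_\epsilon(\mathcal A_\alpha)=\min\{\deg p:\ p(0)=1,\ |p|\le\epsilon\text{ on }\operatorname{sp}(\mathcal A_\alpha)\}. \tag{4}$$

## 3 Spectrum of the KKT system

Define the reduced Hessian and a lifting operator by

$$H_\alpha=\alpha Q+K^*K,\qquad \mathcal Ev=(v,\,-A^{-1}Bv,\,-A^{-*}T^*Kv).$$

Multiplying out gives

$$\mathcal A_\alpha\mathcal Ev=(H_\alpha v,0,0),\qquad\text{and hence}\qquad \mathcal E^*\mathcal A_\alpha(v,u,w)=H_\alpha v. \tag{5}$$

**Lemma 1** *Assume H1. There is an operator $S$, independent of $\alpha\ge0$, with $\|S\|,\|S^{-1}\|\le C$ and*

$$S^*\mathcal A_\alpha S=\begin{bmatrix}H_\alpha&0&0\\0&0&I\\0&I&0\end{bmatrix}.$$

*Proof* Put $S(v,u,w)=\mathcal Ev+y$, where

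$$y=(0,\,A^{-1}u,\,w-\tfrac12A^{-*}T^*TA^{-1}u).$$

The operator $S$ is block triangular with diagonal blocks $I,A^{-1},I$, which gives the norm bounds. By (5), $(\mathcal A_\alpha\mathcal Ev,\mathcal Ev)=(H_\alpha v,v)$ and $(\mathcal A_\alpha\mathcal Ev,y)=0$. A direct computation gives $(\mathcal A_\alpha y,y)=2(u,w)$. □

**Theorem 1** *Assume H1 and H2. There are constants $0<c_0\le a\le1\le b$ and $C_0$, depending only on $\beta$ and $\mu$, such that $\|\mathcal A_\alpha\|\le b$ and the following holds. The $\dim U$ largest eigenvalues of $\mathcal A_\alpha$ lie in $[a,b]$, and the $\dim U$ smallest lie in $[-b,-a]$. The remaining eigenvalues $\tau_1\ge\dots\ge\tau_{\dim V}$ satisfy*

$$c_0\big(\alpha+\sigma_j(K)^2\big)\le\tau_j\le\alpha+C_0\,\sigma_j(K)^2. \tag{6}$$

*In particular, (3) holds with $N(\alpha)=\#\{j:\sigma_j(K)^2>\alpha/C_0\}$.*

*Proof* By Ostrowski's theorem [10, Theorem 4.5.9], the $i$-th largest eigenvalue of $\mathcal A_\alpha$ equals that of $S^*\mathcal A_\alpha S$ times a factor in $[\|S\|^{-2},\|S^{-1}\|^2]$. The eigenvalues of $S^*\mathcal A_\alpha S$ are $1$ and $-1$, each $\dim U$ times, together with the eigenvalues $h_1\ge h_2\ge\dots\ge0$ of $H_\alpha$. This proves the claims on the outer eigenvalues.

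The eigenvalue of $S^*\mathcal A_\alpha S$ in position $\dim U+j$ lies between $\min\{1,h_j\}\ge h_j/(1+\beta^6)$ and $h_j$. Since $H_\alpha\ge\alpha\mu I$ and $H_\alpha\ge K^*K$, we have $h_j\ge\frac\mu2(\alpha+\sigma_j(K)^2)$. This is the lower bound in (6).

For $\alpha=0$, the same argument bounds the eigenvalue of $\mathcal A_0$ in position $\dim U+j$ by $C_0\sigma_j(K)^2$. The upper bound in (6) follows from $\mathcal A_\alpha\le\mathcal A_0+\alpha I$. □

*Remark 2* In [4], the $i$-th largest eigenvalue modulus of $\mathcal A_0$ is bounded by $\tilde ce^{-\tilde Ci}$, and $N(\alpha)$ is bounded by $\lceil\tilde C^{-1}\ln(\tilde c/\alpha)\rceil$. The proof above shows that $2\dim U$ eigenvalues of $\mathcal A_0$ have modulus at least $a$. That bound on $N(\alpha)$ is therefore at least $2\dim U$ when $\alpha\le a$. The proof also shows that the condition in [4] implies $\sigma_j(K)^2\le C\tilde ce^{-\tilde Cj}$. Thus H3 with exponential $\omega_j$ is a weaker hypothesis, and it can hold uniformly in the mesh.

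## 4 An upper bound for the number of iterations

Define

$$m=\min\Big\{j\in\mathbb N:\ j\ge L,\ \ \omega_j\le\frac{\alpha j^2}{L^2}\Big\},\qquad t=\frac{\alpha m^2}{L^2},\qquad\Lambda=\ln\frac{4e}{t},\qquad W=m\Lambda,$$

and

$$\Psi(\alpha,\epsilon)=m+\frac{W}{1+\nu\ln W}. \tag{7}$$

Since $\omega_j\le1$, we have $m\le2L/\sqrt\alpha$. Hence $\alpha\le t\le4$ and $\Lambda\ge1$. For $\nu=0$ we have $W\le\Psi\le2W$. The index $m$ balances the number of outliers above $t$ against the Chebyshev degree needed on $[\alpha,t]$.

We write $\mathcal T_n$ for the Chebyshev polynomial of degree $n$. It satisfies $|\mathcal T_n(y)|\le(2\max\{1,|y|\})^n$ for real $y$. The next lemma has an extra parameter $s$, which is needed in Sect. 6.

**Lemma 2** *Assume H1–H4. Let $\alpha\le s\le1$ and $0<\eta\le c_0$. There is a polynomial $p$ with $p(0)=1$ and $\deg p\le C_\eta\Psi(s,\epsilon)$ such that $|p|\le1$ at the eigenvalues of $\mathcal A_\alpha$ in $(0,\eta s)$, and $|p|\le\eta\epsilon$ at all other eigenvalues.*

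*Proof* In this proof $m,t,\Lambda,W,\Psi$ refer to $(s,\epsilon)$, and constants may depend on $\eta$. We take $p=p_1p_2p_3$.

*The small eigenvalues.* Put $t_1=(2+C_0\beta^6)t$, so that $t_1\ge2\eta s$. By (6) and H3, $\tau_j\le t_1$ for $j\ge m$. Let

$$p_1(x)=\prod_{\tau_j>t_1}\Big(1-\frac x{\tau_j}\Big),\qquad p_2(x)=\frac{\mathcal T_{n_2}(y(x))}{\mathcal T_{n_2}(y(0))},\qquad y(x)=\frac{t_1+\eta s-2x}{t_1-\eta s}.$$

Then $\deg p_1<m$. We have $\mathcal T_{n_2}(y(0))\ge\frac12\exp(2n_2\sqrt{\eta s/t_1})$ and $\sqrt{t/s}=m/L$. So we can choose $n_2\le Cm$ with $\mathcal T_{n_2}(y(0))\ge(\eta\epsilon)^{-1}$.

The product $p_1p_2$ is bounded by $1$ on $[0,\eta s]$ and by $\eta\epsilon$ on $[\eta s,t_1]$. It vanishes at every $\tau_j>t_1$. On $[-b,b]$ we have $|y|\le3+4b/t_1$, and therefore

$$|p_1p_2|\le\eta\epsilon\,(6+8b/t_1)^{m+n_2}\le\eta\epsilon\,e^{C_1W}.$$

Every eigenvalue of modulus less than $a$ is one of the $\tau_j$. It remains to find $p_3$ of degree at most $C\Psi$ such that

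$$p_3(0)=1,\qquad|p_3|\le1\text{ on }[0,a],\qquad|p_3(x)|\le e^{-C_1W}\text{ at eigenvalues with }|x|\ge a. \tag{8}$$

*The large eigenvalues in general.* The polynomial $p_3(x)=(1-x^2/b^2)^n$ satisfies (8) for some $n\le CW$. This settles the case $\nu=0$. It also settles the case $s\ge s_0$ for any constant $s_0>0$, because then $W\le Cm$.

*The large eigenvalues for $\nu>0$.* Let $\mathcal J(v,u,w)=(0,w,u)$ and $\mathcal D=\mathcal A_\alpha-\mathcal J$. For $n\ge1$ put $\delta_n=\max\{n^{-\nu},s\}$. Apart from $\alpha Q$, the operator $\mathcal D$ consists of the five blocks $B$, $B^*$, $T^*T$, $A-I$ and $A^*-I$. By H4, it lies within $C\delta_n$ of an operator of rank less than $5n$. Since $\mathcal J^3=\mathcal J$,

$$\mathcal A_\alpha^3-\mathcal A_\alpha=\mathcal A_\alpha^2\mathcal D+\mathcal A_\alpha\mathcal D\mathcal J+\mathcal D\mathcal J^2-\mathcal D.$$

Hence all but at most $20n$ eigenvalues $x$ satisfy $|x|\,|1-x^2|\le C\delta_n$. Let $\mathcal X$ be the set of exceptional eigenvalues of modulus at least $a$, and put

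$$p_3(x)=(1-x^2)^n\prod_{\xi\in\mathcal X}\Big(1-\frac{x^2}{\xi^2}\Big).$$

This polynomial has degree at most $42n$ and satisfies the first two conditions in (8). At the eigenvalues with $|x|\ge a$ it is bounded by $(C_2\delta_n)^n$, where $C_2\ge2$ is independent of $n$.

We may assume $s\le s_0:=C_2^{-2}$. Take $n=\lceil C_3\Psi\rceil$ with $C_3$ so large that $n^{-\nu}\le s_0$. Then $(C_2\delta_n)^n\le\delta_n^{n/2}$.

Since $\ln s^{-1}\ge c\Lambda$ and $\Psi\ge m$, we have $n\ln s^{-1}\ge cC_3W$. Since $\Psi\ge c\sqrt W$, a large $C_3$ gives $n\ge e\sqrt W$. Then $\nu\ln n\ge c(1+\nu\ln W)$, and so $n\nu\ln n\ge cC_3W$. Thus $\frac n2\ln\delta_n^{-1}\ge C_1W$ when $C_3$ is large enough, and (8) follows. □

**Theorem 2** *Assume H1–H4. For all $\alpha\in(0,1]$ and $\epsilon\in(0,10^{-2}]$,*

$$n_\epsilon(\mathcal A_\alpha)\le C\,\Psi(\alpha,\epsilon),$$

*where $C$ depends only on $\beta$, $\mu$ and $\nu$.*

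*Proof* Apply Lemma 2 with $s=\alpha$ and $\eta=c_0$. By Theorem 1 there is no eigenvalue in $(0,c_0\alpha)$. Now use (4). □

*Remark 3* Fix $\epsilon$ and let $\alpha\to0$. In the first row of Table 1 we have $m\asymp[\ln\alpha^{-1}]^q$, and in the second $m\asymp\alpha^{-1/(r+2)}$. In both rows $\Lambda\asymp\ln\alpha^{-1}$. Inserting this in (7) gives the table.

For $\omega_j=e^{-\vartheta(j-1)}$ we can track both parameters. Every $j\ge\max\{L,1+\vartheta^{-1}\ln\alpha^{-1}\}$ is admissible in the definition of $m$, while $e^{-\vartheta m}\le\alpha m^2$. Hence $m\asymp L+\ln\alpha^{-1}$ and $\alpha\le t\le C\alpha[\ln(e/\alpha)]^2$. With constants depending on $\vartheta$,

$$W\asymp(L+\ln\alpha^{-1})\ln(e/\alpha). \tag{9}$$

## 5 Lower bounds

For a right-hand side $g=(g_1,g_2,g_3)$, set $V_0=\operatorname{span}\{g_1\}$, $U_0=\operatorname{span}\{g_2,g_3\}$, and

$$V_{n+1}=V_n+QV_n+B^*U_n,\qquad U_{n+1}=U_n+BV_n+AU_n+A^*U_n+T^*TU_n.$$

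A *block method* is any method whose $n$-th iterate lies in $V_n\times U_n\times U_n$. MINRES and GMRES started from zero are block methods, also after any scalar rescaling of the blocks. So are nested schemes with inner Krylov solves for $A$ and $A^*$, provided that each inner step is counted.

**Theorem 3** *Let $0\le Q\le I$, and let all eigenvalues of $Q$ except the smallest be at least $\mu$. Suppose that $\dim U$, $\dim Z$ and the number of eigenvalues of $Q$ in $[\frac12,1]$ exceed a threshold depending only on $\alpha$ and $\epsilon$.*

*(a) If $m>\lceil L\rceil$ and $\omega_{m-1}\le(m-1)^{-4\nu}$, there are $A,B,T$ satisfying H1–H4 with $\beta=2$, and a vector $g$, such that every block method needs at least $\Psi(\alpha,\epsilon)/55$ steps to reach a residual of norm at most $\epsilon\|g\|$.*

*(b) If $\nu=0$, then with no condition on $m$ or $\omega$ there are $A,B,T$ satisfying H1–H4 with $\beta=2$ such that $n_\epsilon(\mathcal A_\alpha)\ge\Psi(\alpha,\epsilon)/84$.*

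The condition on $Q$ holds for $Q=I$ in large dimension. It also holds for $Q=\nabla^*\nabla$ on all sufficiently fine meshes, because Galerkin eigenvalues dominate the Neumann eigenvalues of $\Omega$.

If all $\omega_j$ are positive, then $m\to\infty$ as $\alpha\to0$. So (a) applies to Table 1 for small $\alpha$. The decay condition in (a) is natural, since H4 already implies $\sigma_{2j-1}(K)^2\le\beta^2\sigma_j(T)^2\sigma_j(B)^2\le Cj^{-4\nu}$.

We use one standard fact. Take as nodes the $n+1$ extreme points of $\mathcal T_n$, transplanted to an interval, and let $\phi_j$ be the Lagrange basis. For real $x$ outside the interval, with image $y$ under the affine map to $[-1,1]$,

$$\sum_j|\phi_j(x)|=|\mathcal T_n(y)|. \tag{10}$$

*Proof of Theorem 3* Let $e_0,e_1,\dots$ be orthonormal eigenvectors of $Q$ with eigenvalues $q_0,q_1,\dots$. Here $q_0$ is the smallest eigenvalue, and $q_i\ge\frac12$ for those $i\ge1$ that we use. All vectors named below in $U$ and in $Z$ are orthonormal. On directions that are not mentioned, $A=I$, $B=0$ and $T=0$.

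In both parts we set $Be_0=u_0$, $Au_0=u_0$ and $Tu_0=z_0$, and the remaining construction is orthogonal to these vectors. Then $K^*Ke_0=e_0$, and H2 follows.

**Part (a).** Since $L>4.6$, we have $m\ge6$. Put

$$t'=\frac{\alpha(m-1)^2}{L^2},\qquad M=1+\Big\lfloor\frac{m-1}5\Big\rfloor\ge2.$$

The minimality of $m$ gives $t'<\omega_{m-1}\le1$. Also $t'\ge\alpha$, $t/4\le t'\le t$, $M+1\le m-1$, $2M\le m$ and $M-1\ge m/10$.

*Step 1: the reduced Hessian.* Let $x_1,\dots,x_M$ be the Chebyshev extreme points of $[\alpha,\alpha+t']$. By (10),

$$\Gamma:=\sum_j|\phi_j(0)|=\mathcal T_{M-1}(1+2\alpha/t')\le e^{2(M-1)\sqrt{\alpha/t'}}\le e^{2L/5}.$$

Put $w_j=|\phi_j(0)|/\Gamma$. If $\deg p\le M-1$ and $p(0)=1$, interpolation and the Cauchy–Schwarz inequality give

$$1\le\Gamma\sum_jw_j|p(x_j)|\le\Gamma\Big(\sum_jw_jp(x_j)^2\Big)^{1/2}.$$

Let $J$ be the Jacobi matrix of the measure with masses $w_j$ at $x_j$, acting on $\operatorname{span}\{e_1,\dots,e_M\}$. It is tridiagonal, its eigenvalues are the $x_j$, and $\|p(J)e_1\|^2=\sum_jw_jp(x_j)^2$. The vectors $e_1,Je_1,\dots,J^{M-2}e_1$ span the same space as $e_1,\dots,e_{M-1}$. Therefore

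$$\|e_1-Jv\|\ge e^{-2L/5}\qquad\text{for all }v\in\operatorname{span}\{e_1,\dots,e_{M-1}\}. \tag{11}$$

The matrix $J-\alpha\operatorname{diag}(q_1,\dots,q_M)$ is tridiagonal and positive semidefinite, with norm at most $2t'$. It has a Cholesky factorization $G^{\mathsf T}G$, where $G$ is upper bidiagonal and $\|G\|\le\sqrt{2t'}$.

*Step 2: the operators.* Put $\theta=(m-1)^{-\nu}$ and $\delta=\frac12W^{-\nu}\le\theta$. Let $\ell$ be the largest integer with $\theta^2\delta^{\ell-1}\ge\sqrt{t'}$. The hypothesis on $\omega_{m-1}$ gives $\ell\ge1$. Since $\delta\le\frac12$, we have $\ell\le1+\ln(1/t')\le\Lambda$.

For each of the $2M-1$ pairs $(i,j)$ with $1\le i\le j\le M$ and $j\le i+1$, take vectors $u^{ij}_1,\dots,u^{ij}_\ell$, and put $u^{ij}_{\ell+1}=0$. Define

$$Be_j=\theta\sum_iu_1^{ij},\qquad Au_l^{ij}=u_l^{ij}-\delta u_{l+1}^{ij},\qquad Tu_\ell^{ij}=-\frac{G_{ij}}{\theta\delta^{\ell-1}}\,z_i.$$

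Then $A^{-1}u_1^{ij}=\sum_l\delta^{l-1}u_l^{ij}$, so $Ke_j=\sum_iG_{ij}z_i$. Hence $H_\alpha=J$ on $\operatorname{span}\{e_1,\dots,e_M\}$.

We check the assumptions.

- The operator $A-I$ has norm at most $\delta$ and rank at most $(2M-1)\ell\le W$. In particular $\|A\|\le\frac32$ and $\|A^{-1}\|\le2$.
- Each of $B$ and $T$ has one singular value $1$, and at most $M$ further nonzero singular values, all at most $\sqrt2\,\theta$. For $T$ this holds because the rows of $G$ have norm at most $\sqrt{2t'}\le\sqrt2\,\theta^2\delta^{\ell-1}$.
- The operator $K$ has one singular value $1$, and at most $M$ further nonzero singular values, whose squares are at most $2t'\le2\omega_{m-1}$.

Since $M+1\le m-1$, the assumptions H1, H3 and H4 hold with $\beta=2$. Moreover $\|B\|,\|T\|,\|K\|\le\sqrt2$, so $\|\mathcal E\|^2\le1+8+16=25$.

*Step 3: propagation.* List the vectors in the order

$$e_1,\ u_1^{11},\dots,u_\ell^{11},\ u_\ell^{12},\dots,u_1^{12},\ e_2,\ u_1^{22},\dots,u_\ell^{22},\ u_\ell^{23},\dots,u_1^{23},\ e_3,\ \dots$$

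Each of $Q,B,B^*,A,A^*,T^*T$ maps a vector of this list, when applicable, into the span of that vector and its neighbours. Take $g=(e_1,0,0)$. For $n<(M-1)(2\ell+1)$ we get $V_n\subset\operatorname{span}\{e_1,\dots,e_{M-1}\}$. For $x=(v,u,w)$ with $v\in V_n$, equations (5) and (11) give

$$\|g-\mathcal A_\alpha x\|\ge\tfrac15\|\mathcal E^*(g-\mathcal A_\alpha x)\|=\tfrac15\|e_1-Jv\|\ge\tfrac15e^{-2L/5}>\epsilon.$$

Thus at least $(M-1)(2\ell+1)\ge m\ell/5$ steps are needed.

The maximality of $\ell$ gives $\delta^{3\ell}\le\theta^2\delta^\ell<\sqrt t$. Hence

$$\Lambda\le\ln(4e)+6\ell\ln\delta^{-1}\le10\ell\ln\delta^{-1}\le10\ell(1+\nu\ln W).$$

It follows that $\Psi\le11m\ell$, which proves (a).

**Part (b).** By (a) we may assume $m=\lceil L\rceil$. Then $\Psi\le12L\ln(e/\alpha)$. Put $n=\lfloor L\ln(e/\alpha)/7\rfloor$. It suffices to construct a problem with $n_\epsilon>n$, and we may assume $n\ge1$.

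Let $M=1+\lfloor L/3\rfloor$, and let $x_1,\dots,x_M$ be the Chebyshev extreme points of $[\alpha/4,\alpha/2]$. Set

$$Be_i=b_iu_i,\qquad b_i^2=\frac{(\alpha q_i-x_i)(1-x_i^2)}{x_i}\in[0,3].$$

On the span of $(e_i,0,0)$, $(0,u_i,0)$ and $(0,0,u_i)$, the determinant of $\mathcal A_\alpha-xI$ is $(\alpha q_i-x)(x^2-1)+b_i^2x$. So $x_i$ is an eigenvalue.

On $n+1$ further vectors of $U$, let $A$ be diagonal, with the Chebyshev extreme points of $[1,2]$ as entries. These points are also eigenvalues of $\mathcal A_\alpha$. The operator $K$ has rank one and norm one, and H1–H4 hold with $\beta=2$.

Suppose that $\deg p\le n$, $p(0)=1$ and $|p|\le\epsilon$ on the spectrum. For the nodes in $[1,2]$ and complex $z$ with $|z|=1$, we have $|\phi_j(z)|\le|\phi_j(-1)|$. So (10) gives $|p(z)|\le\epsilon\mathcal T_n(5)\le\epsilon10^n$ on the unit circle.

Now interpolate $p$ at $x_1,\dots,x_M$ and evaluate at $0$. By (10) and Hermite's remainder formula on the unit circle,

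$$1\le\epsilon\,\mathcal T_{M-1}(3)+\epsilon10^n\prod_i\frac{x_i}{1-x_i}\le\epsilon6^{L/3}+\epsilon10^n\alpha^M\le\tfrac12+\epsilon10^n\alpha^M.$$

Thus $n\ln10\ge L-\ln2+M\ln\alpha^{-1}\ge\frac L3\ln(e/\alpha)$. This contradicts the choice of $n$, since $3\ln10<7$. □

*Remark 4* By (9) and Theorem 3, the order $[\ln\alpha^{-1}]^2$ cannot be lowered for arbitrary right-hand sides on the basis of operator bounds, coercivity and exponential decay alone. The hard operators depend on $\alpha$ and $\epsilon$, and they are not differential operators. Proposition 1 below gives lower bounds for a fixed PDE.

## 6 The right-hand sides of the split Bregman algorithm

In this section $Q=\nabla^*\nabla$. For a vector field $f$ and $z\in Z$, put $\mathcal G(f,z)=(\sqrt\alpha\,\nabla^*f,\,T^*z,\,0)$. Then

$$g^k=\mathcal G\xi^k,\qquad\xi^k=\big(\sqrt\alpha\,(\mathbf p^k-\mathbf b^k),\ d-\mathbf c^k\big).$$

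Vectors in the range of $\mathcal G$ have little weight on the small eigenvalues. As in iterative regularization, the components below the tolerance can then be left alone.

**Lemma 3** *Assume H1–H4, and let the initial residual be $\mathcal G\xi$. MINRES reaches a residual of norm at most $\epsilon\|\xi\|$ within $C\Psi(\max\{\alpha,\epsilon^2\},\epsilon)$ iterations.*

*Proof* Let $s=\max\{\alpha,\epsilon^2\}$, and choose a constant $\eta\le c_0$ with $\eta\beta+\sqrt{3\eta}\le1$. Let $x=(v,u,w)$ be a unit vector in the spectral subspace of $\mathcal A_\alpha$ for $(0,\eta s)$. Then $\|Bv+Au\|\le\|\mathcal A_\alpha x\|\le\eta s$, and so

$$\|\mathcal G^*x\|^2=\alpha\|\nabla v\|^2+\|Tu\|^2=(\mathcal A_\alpha x,x)-2(Bv+Au,w)\le3\eta s.$$

If $s=\alpha$, this subspace is trivial. Otherwise $s=\epsilon^2$. In both cases the projection of $\mathcal G\xi$ onto the subspace has norm at most $\sqrt{3\eta}\,\epsilon\|\xi\|$. Since $\|\mathcal G\|\le\beta$, the polynomial of Lemma 2 satisfies

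$$\|p(\mathcal A_\alpha)\mathcal G\xi\|\le(\sqrt{3\eta}+\eta\beta)\,\epsilon\|\xi\|\le\epsilon\|\xi\|.\qquad\square$$

The next lemma is the nonexpansiveness of the Douglas–Rachford form of the split Bregman method [17], written in the scaling that we need.

**Lemma 4** *Assume H1 and H2, and put $\xi^{-1}=0$. For both versions of Algorithm 1, $\|\xi^k-\xi^{k-1}\|\le\|d\|$ for all $k\ge0$.*

*Proof* Since $\xi^0=(0,d)$, the claim holds for $k=0$. Let $Fv=(\sqrt\alpha\,\nabla v,Kv)$, and let $P$ be the orthogonal projection onto the range of $F$. Applying $\mathcal E^*$ in step 1 gives $F^*Fv^{k+1}=F^*\xi^k$, that is, $Fv^{k+1}=P\xi^k$. Also $Tu^{k+1}=Kv^{k+1}$.

Put $\zeta^k=(\sqrt\alpha\,(\mathbf p^k+\mathbf b^k),\mathbf c^k)$. We have $\mathbf p^k-\mathbf b^k=(2\operatorname{prox}-I)(\mathbf p^k+\mathbf b^k)$ for all $k\ge0$, and $2\operatorname{prox}-I$ is nonexpansive. Hence

$$\|\xi^{k+1}-\xi^k\|\le\|\zeta^{k+1}-\zeta^k\|.$$

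Let $\Pi$ be the identity in the constrained version, and the projection onto the first component in the unconstrained version. Steps 2 and 3 give

$$\zeta^{k+1}=\tfrac12\zeta^k+\tfrac12\Pi\big[(2P-I)\xi^k-(0,d)\big].$$

As $2P-I$ is an isometry, $\|\zeta^{k+1}-\zeta^k\|$ is nonincreasing in $k$. Finally, $\zeta^1-\zeta^0=\Pi(P-I)(0,d)$ has norm at most $\|d\|$. □

**Theorem 4** *Assume H1–H4 with $Q=\nabla^*\nabla$. Consider step $k$ of either version of Algorithm 1, the earlier systems having been solved exactly. Within*

$$C\,\Psi(\max\{\alpha,\epsilon^2\},\epsilon)$$

*iterations, MINRES reaches a residual of norm at most*

- *$\epsilon\|d\|$, if it is started from $x^k$ (with $x^0=0$);*
- *$(k+1)\epsilon\|d\|$, if it is started from zero.*

*The constant $C$ depends only on $\beta$, $\mu$ and $\nu$. If $\omega_j=e^{-\vartheta(j-1)}$, the number of iterations is at most*

$$C_\vartheta\,\ln\epsilon^{-1}\cdot\min\{\ln\epsilon^{-1},\ \ln(e/\alpha)\}.$$

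*Proof* The initial residual is $\mathcal G(\xi^k-\xi^{k-1})$ in the first case and $\mathcal G\xi^k$ in the second. Lemma 4 gives $\|\xi^k-\xi^{k-1}\|\le\|d\|$ and $\|\xi^k\|\le(k+1)\|d\|$. Now apply Lemma 3. For the last claim, use $\Psi\le2W$ and (9) with $s=\max\{\alpha,\epsilon^2\}$ in place of $\alpha$, noting that $\ln s^{-1}\le\min\{2L,\ln\alpha^{-1}\}$. □

*Remark 5* In the unconstrained version, $\|g^k\|\ge\|T^*d\|$. Suppose $T^*d\ne0$ and start from zero. The relative stopping criterion of [4] is then met by applying Theorem 4 with the tolerance $\epsilon\min\{1,\|T^*d\|/((k+1)\|d\|)\}$.

Theorem 4 concerns residuals, as does that criterion. When $\alpha$ is much smaller than $\epsilon$, a small residual need not imply a small error in $v$. Lemma 3 also applies when the earlier systems were solved inexactly, but we do not analyze how such errors accumulate in $\xi^k$.

## 7 Examples

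### 7.1 Example 1

The first model problem of [4] has the state equation $-\Delta u+u=v$ with Neumann boundary conditions on $(0,1)^2$, and $L^2$ observations on the whole domain. We consider it on $\Omega=(0,1)^D$ with $D\in\{1,2\}$, using piecewise linear elements on uniform meshes of size $h$. Here $V=U$ and $A=I$. Up to an immaterial sign of $B$, we have $B=T^*T=I-Q$.

The eigenvalues of $I-Q$ are $\kappa_j=(1+\lambda_{j,h})^{-1}$, where $\lambda_{j,h}$ are the Galerkin eigenvalues of the Neumann Laplacian. These dominate the exact eigenvalues and converge to them as $h\to0$. Hence $\kappa_j\le Cj^{-2/D}$. Moreover $\sigma_j(K)^2=\kappa_j^3$ and $1-\kappa_j+\kappa_j^3\ge\frac12$. So H1–H4 hold uniformly in $h$, with $\omega_j=j^{-6/D}$ and $\nu=1/D$.

**Proposition 1** *Fix $\epsilon$. For all sufficiently small $\alpha$,*

$$c\,\alpha^{-1/8}\le n_\epsilon(\mathcal A_\alpha)\le C_\epsilon\,\alpha^{-1/8}\quad(D=1),\qquad c\,\alpha^{-1/6}\le n_\epsilon(\mathcal A_\alpha)\le C_\epsilon\,\alpha^{-1/5}\quad(D=2).$$

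*The upper bounds hold for all $h$, and the lower bounds hold for $h\le h_0(\alpha)$.*

*Proof* The upper bounds follow from Theorem 2 and Remark 3. For the lower bounds, put $\chi=\frac16$ if $D=1$ and $\chi=\frac14$ if $D=2$. Let $t_*=\alpha^{1/(1+2\chi)}$.

*The eigenvalues are dense in $[0,t_*]$.* Let $\varphi$ be a unit eigenvector of $I-Q$ with eigenvalue $\kappa$, and let $x=(\varphi,-\kappa\varphi,\kappa^2\varphi)$. Then $\|x\|\ge1$ and $\|\mathcal A_\alpha x-\kappa^3x\|\le\alpha+2\kappa^4$. So $\mathcal A_\alpha$ has an eigenvalue within $\alpha+2\kappa^4$ of $\kappa^3$.

The exact Neumann eigenvalues are $\pi^2$ times the squares ($D=1$) or the sums of two squares ($D=2$). Every real $R\ge1$ lies within $CR^{1-3\chi}$ of such an integer: subtract the largest possible square, once or twice.

For $y\in[\alpha,t_*]$, take $R=(y^{-1/3}-1)/\pi^2$. Only finitely many exact eigenvalues are involved. So for $h\le h_0(\alpha)$ we obtain an eigenvalue $\tau$ of $\mathcal A_\alpha$ with $|\tau-y|\le C(\alpha+y^{1+\chi})$. It is positive by Theorem 1. Since $t_*^{1/2+\chi}=\sqrt\alpha$,

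$$|\sqrt\tau-\sqrt y|\le C\sqrt\alpha. \tag{12}$$

For $y\in[0,\alpha)$, the eigenvalue chosen for $y=\alpha$ also satisfies (12).

*The degree bound.* Let $p$ be admissible in (4), with degree $n\ge1$. Put $f(x)=p(x)(1-x/t_*)^n$ and $f_*=\max_{[0,t_*]}|f|\ge1$. On $[0,t_*/2]$ we have $|p|\le2^nf_*$. By (10), $|p|\le\mathcal T_n(3)2^nf_*\le12^nf_*$ on $[0,t_*]$. Therefore $|f|\le(3/4)^nf_*$ on $[15t_*/16,t_*]$, and the maximum is attained at some $y\le15t_*/16$.

Take $\tau$ as in (12). For small $\alpha$ we have $\tau\le31t_*/32$. Under the substitution $x=t_*\sin^2\psi$, the function $f$ becomes a trigonometric polynomial of degree at most $4n$. The angles corresponding to $y$ and $\tau$ differ by at most $C\sqrt{\alpha/t_*}$. Bernstein's inequality gives

$$f_*\le|f(\tau)|+Cn\sqrt{\alpha/t_*}\,f_*\le\epsilon+Cn\sqrt{\alpha/t_*}\,f_*.$$

Hence $n\ge c\sqrt{t_*/\alpha}=c\,\alpha^{-\chi/(1+2\chi)}$. □

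Theorem 2 is thus attained by a fixed PDE in one dimension. For the two-dimensional problem of [4], no bound polylogarithmic in $\alpha^{-1}$ holds uniformly in the mesh and the right-hand side. This does not conflict with the experiments in [4], which use particular right-hand sides. Under the conditions of Theorem 4, the count for the Bregman right-hand sides stays bounded as $\alpha\to0$.

### 7.2 Example 2

In the second model problem of [4], the control acts on $(\frac14,\frac34)^2$ and the state is observed on the boundary of the unit square. Again $A=I$. The operator $B$ factors through the embedding of $H^1$ into $L^2$ on the control domain. The operator $T$ factors through the embedding of $H^{1/2}$ into $L^2$ on the boundary curve.

Both embeddings have singular values $O(j^{-1/2})$, and restriction to subspaces does not increase singular values. So H4 holds with $\nu=\frac12$, uniformly in $h$. By Remark 1, H2 holds on all sufficiently fine meshes.

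Suppose that $\sigma_j(K)$ decays exponentially, uniformly in $h$. This is the mesh-uniform counterpart of the condition used in [4], and we do not prove it here. For fixed $\epsilon$ and every right-hand side, Theorem 2 then gives

$$n_\epsilon(\mathcal A_\alpha)=O\Big(\frac{[\ln\alpha^{-1}]^2}{\ln\ln\alpha^{-1}}\Big).$$

## 8 Conclusions

Under H1 and H2, the small eigenvalues of the KKT operator are comparable to $\alpha+\sigma_j(K)^2$. Under H1–H4, MINRES needs at most $C\Psi(\alpha,\epsilon)$ iterations, with $\Psi$ given by (7). This order is optimal in the worst case for all $\alpha$ and $\epsilon$ when $\nu=0$. Under the conditions of Theorem 3(a), it is optimal among all block methods.

For exponential decay, the squared logarithm in [4,14] is therefore unavoidable for general problems and right-hand sides. Compactness in the sense of H4 saves a factor $\ln\ln\alpha^{-1}$, and no more in the worst case. For the right-hand sides of the exact Bregman iteration, with a fixed tolerance relative to the data, the bound grows only like $\ln\alpha^{-1}$ and stops growing once $\alpha\le\epsilon^2$.

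The exact exponent in Proposition 1 for $D=2$ remains open, as does the effect of inexact inner solves on the outer iteration.
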